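# Explicit Matrices with (2+ε)s Rows for Signal Recovery via $l_p$ Minimization in a Nearly Optimal Range of $p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recovering all $s$-sparse vectors in $\mathbb R^N$ takes at least $2s$ linear measurements. If $l_p$ minimization is to succeed with $O(s)$ measurements and $s\ge2$, then $p=O(1/L)$, where $L=\log(4N/s)$. We give a deterministic polynomial-time construction that approaches both limits at once. It has at most $(2+\varepsilon)s$ rows, and $l_p$ minimization is exact, stable and robust for every $p\le L^{-1}(\varepsilon/\log L)^{C}$, with $C$ an absolute constant. For fixed $\varepsilon$ this range is optimal up to a power of $\log\log(N/s)$. For partially sparse signals with $r$ dense entries at arbitrary known positions, $(1+\varepsilon)(r+2s)$ rows suffice. For $p$ below $1/\log N$ by a power of $\log\log N$, we also construct $p$-RIP matrices with constant $\delta$ and about $s(1+\delta)/(2\delta)$ rows, which is asymptotically the least possible number. The results concern global minimizers; no efficient decoder is claimed.

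2020 Mathematics Subject Classification: 94A12, 15A12, 05C48.

Keywords and phrases: compressed sensing, explicit construction, $l_p$ minimization, partially sparse recovery, restricted $p$-isometry property.

## 1. Introduction

We consider a signal $x=(x_1,x_2)\in\mathbb R^{N-r}\times\mathbb R^r$ whose first part is $s$-sparse and whose second part is arbitrary. In partially sparse signal recovery (PSSR) [3, 15], one tries to find $x$ from $y=Ax$, where $A=(A_1,A_2)\in\mathbb R^{m\times N}$, for instance by solving

$$\min\|x_1\|_p^p\quad\text{s.t.}\quad A_1x_1+A_2x_2=y,\tag{1.1}$$

with $0<p\le1$. The case $r=0$ is sparse signal recovery (SSR).

Wu, Li and Cao [16] characterized the success of (1.1) by a null space property, and derived error bounds from the restricted $p$-isometry property ($p$-RIP) of Chartrand and Staneva [8]. The reason for taking $p<1$ is that fewer measurements are needed. For SSR with $s\ge2$, the optimal number has order

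$$s+ps\log(N/s).\tag{1.2}$$

Gaussian matrices attain it [8], and Foucart, Pajor, Rauhut and Ullrich [11] proved the matching lower bound. Thus the logarithmic factor disappears exactly when $p$ falls to the order of $1/\log(N/s)$.

Published deterministic constructions do not exhibit this effect. Matrices of small coherence need order $s^2$ rows [9]. Bourgain et al. [6] and Kümmerle and Mixon [13] lowered the exponent for restricted aspect ratios. Foucart [10] studied the deterministic $p$-RIP for $p=1$. Explicit lossless expanders [7] give far fewer rows, as shown by Berinde et al. [5]. However, their matrices also work for $p=1$, so by (1.2) they cannot have $O(s)$ rows when $N/s\to\infty$. A Vandermonde matrix needs only $2s$ rows, but Vandermonde and Fourier submatrices can be exponentially ill-conditioned in $s$ (see [14]).

In this paper we reach the threshold value of $p$ deterministically, up to a power of $\log\log(N/s)$, with an almost minimal number of rows. Put $L=\log(4N/s)$. Our main result, Theorem 2.2, gives an explicit matrix with at most $(1+\varepsilon)s$ rows whose $l_1$ distortion on $s$-sparse vectors is at most $2^T$, where

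$$T=L\,(\varepsilon^{-1}\log L)^C.$$

It holds for all $1\le s\le N$. We deduce that $(2+\varepsilon)s$ explicit measurements suffice for SSR whenever $p\le 1/T$, with a larger $C$. Corresponding statements follow for PSSR and for the $p$-RIP.

The main step is a linear map that turns sparse vectors into approximately block sparse vectors, with almost no increase in the number of significant entries. It merges moments up a binary tree, in the spirit of Alpert's multiwavelets [2]. The difficulty is a long path of the tree that receives nonzero entries one at a time. We collect such entries in small registers that are emptied like the digits of a binary counter, a schedule familiar from Bentley and Saxe [4]. The block sparse vector is then measured by spreading its blocks over an expander, an idea of Alon, Edmonds and Luby [1].

Section 2 contains the construction. Section 3 treats SSR and PSSR, including compressible signals and noise. Section 4 treats the $p$-RIP.

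We use the following notation. We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. A norm without a subscript is the $l_1$-norm or the induced operator norm. The restriction of $v$ to a set $S$ is $v_S$, and $v_{\le a}$ and $v_{>a}$ denote its first $a$ coordinates and the remaining ones. The $k$-th largest modulus of an entry of $v$ is $v_k^*$, and $\sigma_s(v)_p=\inf_{\|z\|_0\le s}\|v-z\|_p$. A *block of length $u$* is a set of coordinates $\{(i-1)u+1,\dots,iu\}$. The letter $C$ and the $O$-notation stand for absolute constants. We always take $0<\varepsilon\le1/2$, and may assume that $1/\varepsilon$ is an integer. A matrix is *explicit* if its entries are rational and are computed deterministically in time polynomial in its dimensions and $1/\varepsilon$.

## 2. Explicit Embeddings of Sparse Vectors

**Definition 2.1.** A matrix $A$ is an *$(s,T)$-embedding* if $\|A\|\le1$ and $\|Ax\|\ge2^{-T}\|x\|$ for every $s$-sparse $x$.

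**Theorem 2.2.** *Let $1\le s\le N$ and $L=\log(4N/s)$. There is an explicit $(s,T)$-embedding with $N$ columns and at most $(1+\varepsilon)s$ rows, where $T=L(\varepsilon^{-1}\log L)^C$.*

The proof occupies this section. In it we freely replace a factor $1+O(\varepsilon)$ in a row count by $1+\varepsilon$, since this only requires dividing $\varepsilon$ by a constant.

### 2.1. A weighted Vandermonde matrix

Let $V_M$ be the $M\times M$ matrix with $(k,i)$ entry $2^{-k}(i/M)^{k-1}$. Then $\|V_M\|\le1$. If $w$ is $a$-sparse, with $0\le a\le M$, then

$$\|w\|\le(2M)^{2a}\,\|(V_Mw)_{\le a}\|.\tag{2.1}$$

Indeed, $\sum_i i^{k-1}w_i=2^kM^{k-1}(V_Mw)_k$. A Lagrange polynomial for $a$ distinct nodes in $[M]$ has coefficients of total modulus at most $(2M)^{a-1}$. Hence each $|w_i|$ is at most $(2M)^{a-1}2^aM^{a-1}\|(V_Mw)_{\le a}\|$, and (2.1) follows by summation.

We let $V_M\otimes I_u$ act on vectors consisting of $M$ blocks of length $u$. Applying (2.1) at each position within the blocks gives the same inequality for vectors supported on $a$ blocks, with the first $a$ blocks on the right.

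**Lemma 2.3.** *Let $M'\le M$, $\Gamma=(2M)^{2M}$, $0<\gamma\le1/(8\Gamma)$ and $\kappa=\gamma^{3M}$. Put*

$$G=G_{M',u}=\big(\operatorname{diag}(\gamma^2,\gamma^4,\dots,\gamma^{2M'})\,V_{M'}\big)\otimes I_u.$$

*Then $\kappa\|w\|\le\|Gw\|\le\|w\|$ for all $w$. Moreover, let $Q\ge0$, and suppose that the part of $w$ outside some $a\ge0$ blocks has norm at most $2\gamma(Q+\|w\|)$. Then*

$$\|(Gw)_{>au}\|\le\gamma\,(Q+\|Gw\|).$$

**Proof.** The first assertion follows from (2.1) with $a=M'$.

For the second, write $V=V_{M'}\otimes I_u$, and let $e$ be the part of $w$ outside the $a$ blocks. Applying (2.1) to $w-e$ gives

$$\|w\|\le\Gamma\|(Vw)_{\le au}\|+(\Gamma+1)\|e\|\le\Gamma\|(Vw)_{\le au}\|+\tfrac12(Q+\|w\|).$$

Thus $\|w\|\le2\Gamma\|(Vw)_{\le au}\|+Q$. Since $\gamma^{2a}\|(Vw)_{\le au}\|\le\|Gw\|$, we obtain

$$\|(Gw)_{>au}\|\le\gamma^{2a+2}\|w\|\le2\Gamma\gamma^2\|Gw\|+\gamma^2Q\le\gamma(Q+\|Gw\|).\qquad\square$$

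### 2.2. From sparse vectors to block sparse vectors

Given integers $N\ge1$, $h\ge2$ and $q\ge1$, put

$$J=\lceil\log h\rceil,\quad n=q(J+1),\quad K=\lceil4n/\varepsilon\rceil,\quad M=2nK,\quad D=2^q,\quad R=\lceil N/2^h\rceil.\tag{2.2}$$

Let $\gamma\le(2M)^{-2M}/8$ be a power of two, and let $\kappa=\gamma^{3M}$. The point of these choices is that $n$ and $M$ depend only logarithmically on $h$ and $D$.

**Theorem 2.4.** *There is a rational matrix $\Phi$ with $N$ columns, whose rows form at most $R2^hM$ blocks of length $D$, with the following properties. It is computable in time polynomial in its size and $\log(1/\gamma)$.*

*(a) For all $x$, $\ \gamma^{4hnM}\|x\|\le\|\Phi x\|\le\|x\|$.*

*(b) For every $S\subseteq[N]$ with $|S|\le s$, there is a union of blocks $P$ with $|P|\le(1+\varepsilon)(s+DR)$ such that*

$$\|(\Phi x)_{P^c}\|\le2\gamma\|\Phi x\|\quad\text{for all $x$ supported on }S.$$

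*(c) If $R=1$ and $D>\varepsilon s/2$, then $P$ is an initial segment of the rows.*

**Proof.** *Step 1: the construction.* Place the coordinates of $x$, padded with zeros, at the leaves of $R$ complete binary trees of height $h$. Leaves have height $0$.

Each node has $n$ registers. Write $j\in[n]$ as $j=\sigma(J+1)+i+1$, with $0\le\sigma<q$ and $0\le i\le J$. We say that register $j$ has *stage* $\sigma$, *type* $i$ and *unit* $u_j=2^\sigma$. Its content at a node $v$ is a vector $y_j(v)\in\mathbb R^{Ku_j}$. It is *flushed* at an internal node $v$ if $v$ is a root, or if $i\ge1$ and $2^i$ divides the height of $v$.

At a leaf $v$, put $y_1(v)=(x_v,0,\dots,0)$ and $y_j(v)=0$ for $j>1$. At an internal node $v$ with children $v',v''$, start with an empty *carry* $c_0(v)$. For $j=1,\dots,n$ in turn, pad $c_{j-1}(v)$ with zeros to length $2(j-1)Ku_j$, and set

$$w_j(v)=\big(c_{j-1}(v),\ \kappa^{j-1}y_j(v'),\ \kappa^{j-1}y_j(v'')\big),\qquad Y_j(v)=G_{2jK,u_j}\,w_j(v).$$

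If register $j$ is flushed at $v$, put $y_j(v)=0$ and $c_j(v)=Y_j(v)$. Otherwise $y_j(v)$ consists of the first $Ku_j$ coordinates of $Y_j(v)$, and $c_j(v)$ consists of the rest.

Let $\theta=\kappa^n/2$, and let $|v|$ be the distance from $v$ to its root. The vector $\Phi x$ is the concatenation of $\theta^{|v|}c_n(v)$ over all internal nodes, with the roots first. Each part is padded with zeros to length $MD$. The map $\Phi$ is a product of $O(hn)$ rational matrices of polynomial size, which gives the stated running time.

*Step 2: norm estimates.* Put $Q_j(v)=\sum_{k\le j}\|y_k(v)\|$. For internal $v$, put $W_0(v)=0$ and

$$W_j(v)=Q_j(v)+\|c_j(v)\|=Q_{j-1}(v)+\|Y_j(v)\|,$$

$$X_j(v)=Q_{j-1}(v)+\|w_j(v)\|=W_{j-1}(v)+\kappa^{j-1}\big(\|y_j(v')\|+\|y_j(v'')\|\big).$$

Lemma 2.3 gives $\kappa X_j\le W_j\le X_j$. Write $Q_j'=Q_j(v')+Q_j(v'')$. Induction on $j$ then yields

$$X_j(v)\ge\kappa^{j-1}Q_j',\qquad \kappa^jQ_j'\le W_j(v)\le Q_j'.\tag{2.3}$$

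Summing $W_n(v)\le Q_n'$ over the internal nodes gives $\sum_v\|c_n(v)\|\le\|x\|$, so $\|\Phi x\|\le\|x\|$.

Let $Z=\sum_v\theta^{|v|}W_n(v)$, the sum being over internal nodes. Since $Q_n$ vanishes at the roots, (2.3) gives

$$Z-\|\Phi x\|+\theta^h\|x\|=\sum_{v\text{ not a root}}\theta^{|v|}Q_n(v)\le\theta\kappa^{-n}Z=\tfrac12Z,$$

where the middle sum includes the leaves. Therefore

$$\|\Phi x\|\ge\tfrac12Z+\theta^h\|x\|.\tag{2.4}$$

As $\theta\ge\gamma^{4nM}$, this proves (a).

*Step 3: the significant coordinates.* We define integers, depending only on $S$, that record how many leading coordinates of each vector are significant. Let $\lceil b\rceil_u$ be the least multiple of $u$ that is at least $b$.

At a leaf $v$, put $a_1(v)=1$ if $v\in S$, and let all other $a_j(v)$ be zero. At an internal node, put $b_0(v)=0$ and

$$\ell_j(v)=\lceil b_{j-1}(v)\rceil_{u_j}+a_j(v')+a_j(v''),$$

$$a_j(v)=\begin{cases}0,&\text{if $j$ is flushed at }v,\\ \min\{\ell_j(v),Ku_j\},&\text{otherwise},\end{cases}\qquad b_j(v)=\ell_j(v)-a_j(v).$$

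These numbers are multiples of $u_j$, and $\ell_j(v)\le2jKu_j$.

Let $x$ be supported on $S$. We claim that

$$\|(Y_j)_{>\ell_j}\|\le\gamma W_j,\qquad\|(c_j)_{>b_j}\|\le\gamma W_j,\qquad\|(y_j)_{>a_j}\|\le\gamma Q_j\tag{2.5}$$

at every internal node. The third inequality holds trivially at the leaves.

The first inequality implies the other two. Indeed, $(c_j)_{>b_j}$ is always part of $(Y_j)_{>\ell_j}$. The vector $(y_j)_{>a_j}$ vanishes if $j$ is flushed or $\ell_j\ge Ku_j$. In the remaining case the first inequality reads

$$\|(y_j)_{>a_j}\|+\|c_j\|\le\gamma(Q_j+\|c_j\|),$$

which gives the third.

We prove the first inequality by induction on the height of $v$, and then on $j$. Consider the first $\lceil b_{j-1}(v)\rceil_{u_j}$, $a_j(v')$ and $a_j(v'')$ coordinates of the three parts of $w_j(v)$. Together they form $\ell_j(v)/u_j$ blocks of length $u_j$. By the induction hypothesis and (2.3), the rest of $w_j(v)$ has norm at most

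$$\gamma W_{j-1}(v)+\gamma\kappa^{j-1}Q_j'\le2\gamma X_j(v)=2\gamma\big(Q_{j-1}(v)+\|w_j(v)\|\big).$$

Lemma 2.3 with $Q=Q_{j-1}(v)$ completes the induction.

Let $P$ consist of the first $\lceil b_n(v)\rceil_D$ coordinates of the part of $\Phi x$ belonging to $v$, for every internal $v$. By (2.5) and (2.4),

$$\|(\Phi x)_{P^c}\|\le\gamma Z\le2\gamma\|\Phi x\|.$$

*Step 4: the size of $P$.* Fix a stage $\sigma$, put $u=2^\sigma$, and in this step index its registers by their types $0,\dots,J$.

The *input* $f$ of stage $0$ is the indicator of $S$ on the leaves. For $\sigma\ge1$, the input $f(v)$ is the last carry length of the preceding stage at $v$, rounded up to a multiple of $u$. Put $s_\sigma=\sum_vf(v)$ and $s_q=|P|$. No rounding occurs within a stage, and all registers are flushed at the roots. Hence

$$\sum_vb_i(v)=s_\sigma\qquad(0\le i\le J).\tag{2.6}$$

We show that $b_J(v)>0$ at few nodes. Call $v$ *heavy* if the total input in its subtree exceeds $Ku$. If $v$ is neither heavy nor a root, then $b_0=0$ throughout its subtree, so $a_i(v)=b_i(v)=0$ for all $i\ge1$. The lowest heavy nodes have disjoint subtrees, so there are at most $s_\sigma/(Ku)$ of them. Consequently at most $s_\sigma/(Ku)$ nodes have two heavy children.

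Now let $v$ be an internal node, not a root, with at most one heavy child and with $b_J(v)>0$. Then

$$a_i(v')+a_i(v'')\le Ku\qquad(i\ge1).$$

The height $t$ of $v$ satisfies $1\le t<2^J$. So there is a unique $k\in[J]$ with $t\equiv2^{k-1}\pmod{2^k}$, and the registers of types $k,\dots,J$ are not flushed at $v$. For each such type $i$, the inequality $b_i(v)>0$ forces both $a_i(v)=Ku$ and $b_{i-1}(v)>0$. Descending from $i=J$, we find that $a_k(v)=Ku$.

On the other hand, $a_k$ vanishes at height $t-2^{k-1}$, which is a multiple of $2^k$. Thus

$$Ku\le\sum_wb_{k-1}(w),$$

where $w$ runs over the nodes in the subtree of $v$ with heights in $(t-2^{k-1},t]$. For different nodes $v$ with the same $k$, these sets are disjoint. By (2.6), each $k$ accounts for at most $s_\sigma/(Ku)$ nodes.

Adding the roots, we see that $b_J(v)>0$ at no more than $(J+1)s_\sigma/(Ku)+R$ nodes. Rounding up to a multiple of $2u$ adds at most $u$ at each of them. Therefore

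$$s_\sigma\le s_{\sigma+1}\le\Big(1+\frac{J+1}{K}\Big)s_\sigma+2^\sigma R.$$

It follows that $|P|\le e^{n/K}(s+DR)\le(1+\varepsilon)(s+DR)$, which proves (b).

Under the assumptions of (c),

$$s_{q-1}\le|P|\le(1+\varepsilon)(2/\varepsilon+1)D\le4D/\varepsilon\le KD/2.$$

So no node is heavy in the last stage, and $b_n$ vanishes except at the root. This proves (c). $\square$

Part (c) already settles the case of small $s$.

**Corollary 2.5.** *For $1\le s\le N$ there is an explicit $(s,T)$-embedding with $N$ columns and at most $(1+\varepsilon)s$ rows, where*

$$T=\log(4N)\,\big(\varepsilon^{-1}\log(2s)\log\log(4N)\big)^C.$$

**Proof.** If $\varepsilon s<2$, take the first $s$ rows of $V_N$ and use (2.1).

Otherwise choose $D=2^q\in(\varepsilon s/2,\varepsilon s]$, $h=\lceil\log N\rceil$, and the largest admissible $\gamma$. Let $A$ consist of the first $\lfloor(1+\varepsilon)^2s\rfloor$ rows of $\Phi$. By Theorem 2.4 these rows contain $P$, so

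$$\|Ax\|\ge\tfrac12\gamma^{4hnM}\|x\|$$

for every $s$-sparse $x$. The bound on $T$ follows from (2.2) and $\log(1/\gamma)=O(M\log M)$. $\square$

### 2.3. Measuring block sparse vectors

We use three known facts.

**(F1)** For $t\ge2$ and $0<\beta\le1/4$ there is a power of two $d\le2^{C\log^3(t/\beta)}$ with the following property. For all integers $b\ge1$ and $N'\le2^tb$, there is an explicit map $E:[N']\times[d]\to[m]$, with $m\le2^{C\log^3(t/\beta)}b$, such that

$$|E(X\times[d])|\ge(1-\beta)d|X|\quad\text{whenever }|X|\le b.$$

This is a weakened form of the explicit lossless conductors of [7, Theorem 7.3], which shorten their input by $t$ bits using a seed of $O(\log^3(t/\beta))$ bits. Surplus inputs are discarded. To make $d$ depend only on $t$ and $\beta$, surplus seed bits are copied to the output.

**(F2)** The adjacency matrix $H$ of such a map, divided by $d$, satisfies $\|H\|\le1$ and $\|Hz\|\ge(1-2\beta)\|z\|$ for $b$-sparse $z$ [5, proof of Theorem 1].

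**(F3)** For every perfect square $m$ there is an explicit $8$-regular multigraph on $m$ vertices whose nontrivial normalized eigenvalues have modulus at most $5\sqrt2/8<0.9$. This is the graph of Margulis, Gabber and Galil; see [12, Section 8].

**Proposition 2.6.** *Let $t\ge2$ and $\lambda=\log(t/\varepsilon)$. There is $D=2^q$, depending only on $t$ and $\varepsilon$, with $1\le q\le C\lambda^9$, such that the following holds. For all $b\ge1$ and $N'\le2^tb$, there is an explicit matrix $\Psi$ with $N'D$ columns and at most $(1+\varepsilon)bD$ rows such that $\|\Psi\|\le1$ and*

$$\|\Psi z\|\ge2^{-T_1}\|z\|,\qquad T_1=(\lambda/\varepsilon)^C,$$

*whenever $z$ is supported on at most $b$ blocks of length $D$.*

**Proof.** Put $\alpha=2^{-\lceil C_0\lambda^3\rceil}$, with a large absolute constant $C_0$. Take $E:[N']\times[d]\to[m]$ from (F1) with $\beta=\alpha$. By adding unused outputs, we may assume that $m$ is a square and that

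$$\rho:=bd/m\in[\rho_0,1],$$

where $\rho_0=2^{-O(\lambda^9)}$ depends only on $t$ and $\varepsilon$.

Let $e_0$ be the least integer for which $\mu=0.9^{e_0}$ satisfies $\mu^2\le\alpha\varepsilon^2\rho_0^2$. The $e_0$-th power of the graph in (F3) has degree $g=8^{e_0}\ge1/(\alpha\rho_0)$, and its nontrivial normalized eigenvalues have modulus at most $\mu$. Put $D=dg$. Then $\log D=O(\lambda^9)$.

Index the coordinates of $z$ by $(i,y,e)\in[N']\times[d]\times[g]$, where $i$ is the block. Define

$$z'(a,e)=\sum_{(i,y):\,E(i,y)=a}z(i,y,e).$$

Divide the pairs $(a,e)$ into $m$ groups of size $g$, according to the $e$-th neighbour of $a$. To the restriction of $z'$ to each group, apply Corollary 2.5 with $g$ columns and sparsity

$$k=\min\{g,\lfloor(1+\varepsilon)\rho g\rfloor\}\ge1.$$

This defines a matrix $\Psi_1$ with $\|\Psi_1\|\le1$ and at most $(1+\varepsilon)^2bD$ rows. Each group uses a $(k,T_0)$-embedding with $T_0=(\lambda/\varepsilon)^{O(1)}$.

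Next let $b'=\lceil3\alpha bD\rceil\le4\alpha bD$. By (F1) and (F2), with $\beta=1/4$ and with $t+\log(1/\alpha)$ in place of $t$, there is a $(b',1)$-embedding $H$ with $N'D$ columns. Its number of rows is at most

$$4\alpha bD\cdot2^{C(\lambda+\log C_0)^3}\le\varepsilon bD,$$

provided $C_0$ is large enough. Let $\Psi$ consist of the rows of $\Psi_1/2$ and $H/2$. It has at most $(1+4\varepsilon)bD$ rows.

Suppose that $z$ is supported on the blocks in $X$, where $|X|\le b$, and put $U=E(X\times[d])$. Then $|U|\le\rho m$. At most $2\alpha bd$ pairs of $X\times[d]$ share their image with another such pair.

Call a group *overloaded* if more than $k$ of its pairs lie in $U\times[g]$. If $\pi_f$ is the fraction of group $f$ that lies in $U\times[g]$, the eigenvalue bound gives

$$\sum_f\big(\pi_f-|U|/m\big)^2\le\mu^2|U|.$$

An overloaded group has $\pi_f>(1+\varepsilon)\rho$. So there are at most $\mu^2m/(\varepsilon^2\rho)\le\alpha\rho m$ overloaded groups, and they contain at most $\alpha bD$ pairs in total.

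Call a coordinate $(i,y,e)$ with $i\in X$ *good* if $(i,y)$ shares its image with no other pair of $X\times[d]$, and the group of $(E(i,y),e)$ is not overloaded. At most $3\alpha bD$ coordinates with $i\in X$ are not good. Write $z=z_{\rm good}+z_{\rm bad}$ accordingly.

The good coordinates appear unchanged, at distinct positions, in groups on which $z'$ is $k$-sparse. Hence $\|z_{\rm good}\|\le2^{T_0}\|\Psi_1z\|$. Since $z_{\rm bad}$ is $b'$-sparse,

$$\|z_{\rm bad}\|\le2\|Hz_{\rm bad}\|\le2\|Hz\|+2\|z_{\rm good}\|.$$

Together these give $\|z\|\le6\cdot2^{T_0}\|\Psi z\|$. $\square$

### 2.4. Proof of Theorem 2.2

Let $t=\lceil C_1L/\varepsilon\rceil$, with a large absolute constant $C_1$. Take $\lambda$, $D=2^q$ and $T_1$ from Proposition 2.6. Call a quantity *small* if it is at most $(\varepsilon^{-1}\log L)^{O(1)}$. Thus $\lambda$, $q$ and $T_1$ are small.

Suppose first that $\varepsilon s<D$. Then $\log(2s)$ is small. Since $\log(4N)=L+\log s$, Corollary 2.5 gives the theorem.

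Suppose now that $\varepsilon s\ge D$. We apply Theorem 2.4 with this $q$ and with

$$h=\lceil\log(DN/(\varepsilon s))\rceil\le L+q+\log(1/\varepsilon).$$

Then $2^h\le2N$ and $DR\le\varepsilon s+D\le2\varepsilon s$. The quantities $h/L$, $n$ and $M$ are small. Let $\gamma$ be the largest admissible value that is at most $2^{-T_1}/8$. Then $\log(1/\gamma)$ is small too.

The rows of $\Phi$ form $N'\le3NM$ blocks. Each set $P$ in Theorem 2.4(b) contains at most

$$b=\lfloor(1+\varepsilon)(1+2\varepsilon)s/D\rfloor\ge s/(2D)$$

of them. Hence

$$\log(N'/b)\le\log(6NMD/s)=O(L+\lambda^9).$$

As $L\le t/C_1$ and $\lambda\le2\log t$, this is at most $t$ when $C_1$ is large. So Proposition 2.6 applies.

Put $A=\Psi\Phi$. This matrix has $(1+O(\varepsilon))s$ rows and $\|A\|\le1$. It is explicit, since $D\le N$. For an $s$-sparse $x$ and $z=\Phi x$,

$$\|Ax\|\ge2^{-T_1}\|z_P\|-\|z_{P^c}\|\ge(2^{-T_1}-4\gamma)\|z\|\ge2^{-T_1-1}\gamma^{4hnM}\|x\|.$$

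The exponent $T_1+1+4hnM\log(1/\gamma)$ is $L$ times a small quantity. $\square$

## 3. SSR and PSSR via $l_p$ Minimization

We allow compressible signals and noise. Given $y=A\bar x+\xi$ with $\|\xi\|_2\le\eta$, consider

$$\min\|x_1\|_p^p\quad\text{s.t.}\quad\|Ax-y\|_2\le\eta.\tag{3.1}$$

Here $x_2=x_\Omega$ and $x_1=x_{\Omega^c}$ for a known set $\Omega$ of $r$ indices.

**Theorem 3.1.** *Let $s\ge1$, $r\ge0$, $k_0=r+2s\le N$ and $L=\log(4N/k_0)$. There is an explicit matrix $A$ with $\|A\|\le1$ and at most $(1+\varepsilon)k_0$ rows such that the following holds for all*

$$0<p\le\frac1L\Big(\frac{\varepsilon}{\log L}\Big)^C.\tag{3.2}$$

*For every $\Omega$ with $|\Omega|=r$ and every $\bar x\in\mathbb R^N$, each solution $x^*$ of (3.1) satisfies*

$$\|x^*-\bar x\|_p^p\le C\varepsilon^{-2}\big(\sigma_s(\bar x_1)_p^p+k_0^{1-p/2}\eta^p\big).\tag{3.3}$$

*If $\bar x_1$ is $s$-sparse and $\eta=0$, then $\bar x$ is the unique solution.*

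**Proof.** It suffices to use at most $(1+\varepsilon)^2k_0$ rows. If this number is at least $N$, the identity matrix works by Hölder's inequality.

Otherwise let $A$ be the $(k,T)$-embedding of Theorem 2.2 with $k=\lfloor(1+\varepsilon)k_0\rfloor$. It has $m<N$ rows. Put $\Lambda=2^{T+1}N/k_0$. For a suitable $C$, condition (3.2) implies $p\le\varepsilon/(10\log\Lambda)$. In particular $p\le\varepsilon/10$ and $\Lambda^p\le1+\varepsilon/10$.

Let $x^*$ be any feasible point with $\|x_1^*\|_p\le\|\bar x_1\|_p$, and put

$$v=x^*-\bar x,\qquad\tau=v^*_{k+1},\qquad\nu=\|Av\|/N\le2\eta/\sqrt N.$$

Apply Definition 2.1 to the $k$ largest entries of $v$. The remaining entries have norm at most $N\tau$, so

$$\|v\|\le2^{T+1}N(\tau+\nu)=k_0\Lambda(\tau+\nu).\tag{3.4}$$

Let $S\subseteq\Omega^c$ index the $s$ largest entries of $\bar x_1$, and let $F=(\Omega\cup S)^c$. At least $k+1-r-s\ge s+\varepsilon k_0$ entries of $v_F$ have modulus at least $\tau$. Therefore

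$$\|v_F\|_p^p\ge(s+\varepsilon k_0)\tau^p.\tag{3.5}$$

By Hölder's inequality, (3.4), and $s^{1-p}k_0^p\le s+pk_0$,

$$\|v_S\|_p^p\le s^{1-p}\|v\|^p\le(s+pk_0)\Lambda^p(\tau^p+\nu^p)\le(s+\varepsilon k_0/2)(\tau^p+\nu^p).$$

Since $s+\varepsilon k_0\le k_0$, combining this with (3.5) gives

$$\|v_S\|_p^p\le(1-\varepsilon/2)\|v_F\|_p^p+k_0\nu^p.$$

The $p$-triangle inequality and $\|x_1^*\|_p\le\|\bar x_1\|_p$ imply $\|v_F\|_p^p\le\|v_S\|_p^p+2\sigma_s(\bar x_1)_p^p$. Hence

$$\|v_F\|_p^p\le\frac2\varepsilon\big(2\sigma_s(\bar x_1)_p^p+k_0\nu^p\big).$$

Finally, (3.4) and (3.5) give

$$\|v_{\Omega\cup S}\|_p^p\le k_0^{1-p}\|v\|^p\le2k_0(\tau^p+\nu^p)\le\frac2\varepsilon\|v_F\|_p^p+2k_0\nu^p.$$

The last two inequalities, together with $k_0\nu^p\le2k_0^{1-p/2}\eta^p$, prove (3.3). They apply to every feasible point whose objective value is at most that of $\bar x$, so the uniqueness statement follows as well. $\square$

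**Remark 3.2.** Exact recovery requires the columns in $\Omega$, together with any $2s$ others, to be independent. So no matrix and no decoder can use fewer than $r+2s$ rows.

For $r=0$ and $s\ge2$, put $s'=\lfloor s/2\rfloor$. By [11, Lemma 2.4], recovery via $l_p$ minimization forces

$$m\ge\frac{ps'}{\ln9}\,\ln\frac{N}{4s'}.$$

Thus $m=O(s)$ is possible only if $p=O(1/L)$. For SSR and fixed $\varepsilon$, the range (3.2) is therefore optimal among all matrices, up to the factor $(\log L)^C$.

## 4. Explicit Matrices with the $p$-RIP

**Definition 4.1** ($p$-RIP, [8]). A matrix $A$ has the $p$-RIP of order $s$ with constant at most $\delta\in(0,1)$ if

$$(1-\delta)\|x\|_2^p\le\|Ax\|_p^p\le(1+\delta)\|x\|_2^p$$

for every $s$-sparse $x$.

**Theorem 4.2.** *Let $\delta\in(0,1)$ be rational, and suppose that*

$$m=\Big\lceil(1+\varepsilon)\frac{1+\delta}{2\delta}\,s\Big\rceil\le N.$$

*There is an explicit $A\in\mathbb R^{m\times N}$ such that $((1+\delta)/m)^{1/p}A$ has the $p$-RIP of order $s$ with constant at most $\delta$, for every*

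$$0<p\le\frac1{\log(4N)}\Big(\frac{\varepsilon\delta}{\log\log(4N)}\Big)^C.$$

**Proof.** Put $\omega=2\delta/(1+\delta)$ and $\beta=\varepsilon\omega/3$. We apply Theorem 2.2 twice, with $\beta$ in place of $\varepsilon$. In both cases we may take

$$T=\log(4N)\big(\beta^{-1}\log\log(4N)\big)^{O(1)}.$$

Let $B$ be an $(s,T)$-embedding with $N$ columns and $m_0\le(1+\beta)s<m$ rows. Put $k=\lfloor(m-m_0)/(1+\beta)\rfloor$. Let $B'$ be a $(k,T)$-embedding with $m$ columns and at most $m-m_0$ rows, with $B'=0$ if $k=0$.

The kernel of $B'$ has dimension at least $m_0$. By Gram–Schmidt orthogonalization and scaling, find a rational $m\times m_0$ matrix $U$ whose columns lie in this kernel, are orthogonal, and have Euclidean lengths in $[1/2,1]$. Set $A=UB/s$.

Let $x$ be $s$-sparse with $\|x\|_2=1$, and put $y=Ax$. Then $\|y\|_2\le\|x\|/s\le1$. So $\|y\|_p^p\le m$, which is the required upper bound.

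For the lower bound, note that $\|y\|\ge\|y\|_2\ge2^{-T}/(2s\sqrt m)$. Since $B'y=0$, the argument for (3.4) gives $\|y\|\le2^{T+1}m\,y^*_{k+1}$. Consequently

$$y^*_{k+1}\ge2^{-2T-2}N^{-3}.$$

In the stated range of $p$ we thus have $(y^*_{k+1})^p\ge1-\beta$. Moreover,

$$1\ge\frac{k+1}m\ge\frac1{1+\beta}-\frac sm\ge1-\beta-\frac{\omega}{1+\varepsilon}\ge1-\omega+\beta.$$

Therefore $\|y\|_p^p/m\ge1-\omega=(1-\delta)/(1+\delta)$, as required. $\square$

The next result shows how little room is left.

**Proposition 4.3.** *If $A\in\mathbb R^{m\times N}$ has the $p$-RIP of order $s$, $2\le s\le N$, with constant at most $\delta$, then*

$$m\ge\frac{s-1}{\frac{2\delta}{1+\delta}+\frac p2\ln(4s)}\qquad\text{and}\qquad m\ln\frac{3+\delta}{1-\delta}\ge\frac p2\Big\lfloor\frac s2\Big\rfloor\ln\frac N{2s}.$$

**Proof.** Restrict $A$ to $s$ columns, and denote the resulting rows by $a_1,\dots,a_m$. Since $\delta<1$, we have $m\ge s$. Put $\Sigma=\sum_j\|a_j\|_2^p$.

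For $x$ uniform on the unit sphere of $\mathbb R^s$, the Gaussian representation of $x$ gives $\mathbb E\ln|x_1|\ge-\frac12\ln(4s)$. Averaging the upper $p$-RIP bound and using Jensen's inequality, we get

$$(4s)^{-p/2}\,\Sigma\le1+\delta.$$

A unit vector orthogonal to the $s-1$ longest rows gives

$$1-\delta\le\Big(1-\frac{s-1}m\Big)\Sigma.$$

These two inequalities and $(4s)^{-p/2}\ge1-\frac p2\ln(4s)$ imply the first bound.

For the second we follow the packing argument of [11]. Put $s'=\lfloor s/2\rfloor$. By [11, Lemma 2.3], there are at least $(N/(2s))^{s'/2}$ subsets of $[N]$ of size $s'$ whose pairwise intersections have size less than $s'/2$. Their indicators, divided by $\sqrt{s'}$, are unit vectors at mutual Euclidean distance greater than $1$.

As $x$ runs over these vectors, the sets $\{z:\|z-Ax\|_p^p<(1-\delta)/2\}$ are disjoint. All of them lie in $\{z:\|z\|_p^p\le(3+\delta)/2\}$. Comparing volumes shows that there are at most $((3+\delta)/(1-\delta))^{m/p}$ of them. $\square$

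**Remark 4.4.** Fix $\delta$ and $\varepsilon$, and let $s\to\infty$. In the range of Theorem 4.2 we have $p\ln(4s)\to0$, so its number of rows is optimal up to the factor $1+\varepsilon+o(1)$. If also $s\le N^{1-c}$ for a fixed $c>0$, its range of $p$ is optimal up to a power of $\log\log N$.

**Remark 4.5.** We have not optimized the exponent $C$, and the constants are far too large for practical use. We do not know whether the factor $(\log L)^C$ in Theorem 2.2 can be removed. Nor does the construction give the optimal order (1.2) for a fixed $p$ as $N/s\to\infty$.
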